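# Optimal Time-Frequency Kernel Design in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The signal-dependent kernel of Baraniuk and Jones solves a linear program whose data are the $L^2$ samples of the ambiguity function of a length-$L$ signal. Their algorithm takes $O(L^2\log L)$ time. We show that most of these samples need not be computed. For every signal and every kernel volume, a randomized algorithm finds a kernel within a factor $1-\varepsilon$ of optimal in time $L/\varepsilon^2$, up to logarithmic factors. This holds for the exact radial constraint, and for preprocessed constraint trees that have no interior leaves and stay within polylogarithmic distance of straight rays. On these trees, for fixed $\varepsilon$ and the usual volume $O(L)$, the nonzero Fourier coefficients of the resulting distribution follow in about $L^{4/3}$ operations. The same total cost suffices for trees with interior leaves and bounded deviation from straight rays. Finally, on radial trees of polylogarithmic deviation, the program can be solved to full numerical precision in subquadratic time whenever its critical level exceeds the mean of the data by a power of $L$.

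## I. INTRODUCTION

A time-frequency distribution (TFD) of Cohen's class [1] is the two-dimensional Fourier transform of the product of a kernel $\Phi$ and the ambiguity function (AF) of the signal. Let $x$ have $L$ samples and unit energy, and extend it periodically. With $e(y)=e^{2\pi iy}$, its discrete AF is

$$A(m,n)=\sum_{t=0}^{L-1}x(t+n)\,\overline{x(t)}\,e(-mt/L) \tag{1}$$

on the grid $\Gamma=\{-\lfloor L/2\rfloor,\dots,\lceil L/2\rceil-1\}^2$. The symmetrical AF differs from (1) by a known phase, and zero padding gives the aperiodic AF.

Baraniuk and Jones [2] proposed to fit the kernel to the signal. In terms of $B=|A|^2$ and $\Psi=|\Phi|^2$, their problem is the following.

**Linear Program 1 (LP1)**

$$\max_\Psi\ J(\Psi)=\sum_{k\in\Gamma}B(k)\Psi(k) \tag{2}$$

subject to

$$\Psi\ge0,\qquad \Psi(0)=1,\qquad \Psi\text{ is radially nonincreasing},\qquad \operatorname{vol}\Psi=\sum_k\Psi(k)\le\gamma. \tag{3}$$

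The radial constraint is imposed along a tree whose branches approximate rays. A continuous kernel volume $\alpha$ corresponds to $\gamma=\alpha L$, and $\alpha$ is a small constant in practice.

The condensing sort and select algorithm (CSSA) of [3] solves LP1 in $O(L^2\log L)$ time, which is also the cost of computing the whole AF. However, a fixed low-pass kernel of volume $O(L)$ needs only $O(L)$ samples of the AF, and decimation delivers them far more cheaply [4], [5]. Measured against that standard, adaptivity still costs a factor of about $L$. A faster solver cannot remove this factor. Any method that reads the data, including the tree approximation algorithms of [6], has already spent $L^2$ operations.

Our aim is to solve LP1 directly from the signal, without forming its data. Write $\tilde O$ for a bound up to logarithmic factors, and $w$ for the largest deviation of a branch from a straight ray. The results are as follows, with radial trees and dead ends defined in Section II.

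| Constraint | Signals | Output | Expected time |
|---|---|---|---|
| Exact rays | all | $(1-\varepsilon)$-optimal kernel | $\tilde O(L/\varepsilon^2)$ |
| Radial tree, no dead ends | all | $(1-\varepsilon)$-optimal kernel | $\tilde O(wL/\varepsilon^2)$ |
| Radial tree, bounded $w$ | all | $(1-\varepsilon)$-optimal kernel, for fixed $\varepsilon$ and $\gamma=O(L)$ | $\tilde O(L^{4/3})$ |
| Any radial tree | critical level above $\lambda\ge1/L$ | solution to full precision | $\tilde O(w^{2/3}L^{4/3}\lambda^{-2/3})$ |

The tree is preprocessed once, independently of the signal. For a tree kernel supported on $O(L)$ samples, we also compute all nonzero Fourier coefficients of the TFD in time $\tilde O(w^{2/3}L^{4/3})$. We know of no earlier subquadratic algorithm for LP1 with a relative error guarantee for all signals.

The difficulty lies in making the error relative. Since $B\le1$, uniform sampling naturally gives an additive error $\varepsilon\gamma$. For a cubic-phase signal of prime length, however, $B\le1/L$ away from the origin, and the optimum at $\gamma=L$ is at most 2. A relative guarantee must therefore detect both a single large sample anywhere in the plane and a single ray whose average is slightly above $1/L$.

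We read many lines of the AF coarsely and a few lines finely. The total cost is small because the lines near the two axes themselves form an admissible kernel. If they carry much energy, and so are expensive to read accurately, then the optimum is large and less accuracy is needed.

Several tools are borrowed. Lines are read with sparse Fourier transforms [7], [8]. The mixture of accuracies and its recursive use follow the precision sampling method of Andoni, Krauthgamer, and Onak [9], here combined with the randomized telescoping sums of [10].

The closest work on the AF itself evaluates it on a prescribed segment [11] or locates its peaks for specially designed waveforms [12], [13]. Recent papers estimate moments of its qubit analogue by transforming randomly chosen lines [14], [15], and [14] suggests sparse transforms as a possible acceleration. None of these optimizes over kernels.

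Section II fixes notation, and Section III develops a sparse substitute for the data. Section IV solves LP1 in nearly linear time, and Section V evaluates the distribution. Section VI treats trees with dead ends. Section VII concludes, and three appendices contain the longer proofs.

## II. PROBLEM FORMULATION

### A. Preliminaries

Let $\|\cdot\|$ be the maximum norm and $h=\lfloor L/2\rfloor$. *Ring* $\nu$ is the set of samples of norm $\nu$. For $r=2^j\le h$, *octave* $j$ consists of the rings $r\le\nu<2r$. There are at most $\log_2L$ octaves. For a function $f$ and a set $S$, write $f(S)=\sum_{k\in S}f(k)$.

A *line* is a row or a column of $\Gamma$, and its *energy* is the sum of $B$ over it. By Parseval's identity,

$$\sum_mB(m,n)=L\sum_t|x(t+n)|^2|x(t)|^2,\qquad A_x(m,n)=e(mn/L)\,A_{\hat x}(-n,m), \tag{4}$$

where $\hat x$ is the unitary DFT of $x$. Thus a few FFTs give the energies of all lines. Also $B\le B(0)=1$ and $B(\Gamma)=L$, so the mean of the data is $1/L$.

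We count real arithmetic operations and elementary functions at unit cost. Throughout, $1/L\le\varepsilon\le1/10$ and the volume in LP1 satisfies $1\le\gamma\le L^2$. The symbol $\tilde O$ hides powers of $\log L$ and, when a numerical precision $\delta\le 1/2$ appears, of $\log(1/\delta)$. "With high probability" means with probability at least $1-1/L$. We put $\ell=C\log^2L$ for a large constant $C$. Sparse functions are stored as lists of their nonzero values.

### B. Radial Trees

Let $\mathcal T$ be a spanning tree of $\Gamma$ rooted at the origin, with parent map $p$. A node counts among its own ancestors and descendants.

*Definition 1:* For an integer $w\ge1$, the tree is *$w$-radial* if the following hold for every $k\ne0$.

1. $\|p(k)\|=\|k\|-1$, and neither coordinate of $p(k)$ is larger in magnitude than that of $k$.
2. Every ancestor $k'$ of $k$ satisfies $\big\|k'-\tfrac{\|k'\|}{\|k\|}k\big\|\le w$.

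A *dead end* is a leaf of norm less than $h-1$.

Trees without dead ends exist with $w=O(\log L)$ [16], [17]. In the octant $0\le m\le n$, take the paths $m(n)=\#\{i\le n:\xi_i<s\}$ for $0\le s\le1$, where $(\xi_i)$ is the van der Corput sequence, and reflect them to the other octants. If dead ends are allowed, $w=O(1)$ is possible [18].

We assume that $\mathcal T$ is stored with its preorder numbers, a lowest common ancestor structure [19], and the decompositions of Section VI and Appendix III. These tables take $\tilde O(L^2)$ time to build, once, and are not charged to any signal. Section IV-B needs no tables.

A *rooted subtree* is a possibly empty set closed under $p$. We use two counting facts.

*Width.* A node $k$ on ring $\nu\ge1$ has at most $W=36w$ descendants on any ring $\nu'\le4\nu$. Indeed, they lie within distance $4w$ of $(\nu'/\nu)k$, and a ring is contained in four lines.

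*Anchors.* Let $S$ be a rooted subtree and $r=2^j$. By averaging, some ring $\nu\ge1$ with $r/2\le\nu\le r$ contains at most

$$\min(2|S|/r,\ 8L) \tag{5}$$

nodes of $S$. We call these the *anchors* of $S$ for octave $j$. Every node of $S$ in that octave descends from an anchor, and the width bound applies to it.

### C. The Value Function

From now on a *kernel* is a function $\Psi:\Gamma\to[0,1]$ with $\Psi(k)\le\Psi(p(k))$. Let $J^*(\gamma)$ be the maximum of $J$ over kernels of volume at most $\gamma$. This function is concave and nondecreasing on $[0,\infty)$, with $J^*(0)=0$ and $J^*(1)=1$.

Dropping the condition $\Psi(0)=1$ is harmless. One can raise $\Psi(0)$ to 1 and, if necessary, scale down the other values. Since $B$ is largest at the origin, $J$ does not decrease.

Every kernel is an average of indicators of rooted subtrees:

$$\Psi=\int_0^1\mathbf 1_{\{\Psi>t\}}\,dt. \tag{6}$$

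We also use the main result of [3]: for nonnegative data on a tree of $Q$ nodes, the CSSA finds an optimal kernel in $O(Q\log Q)$ time.

## III. A SPARSE SUBSTITUTE FOR THE DATA

### A. Probing a Line

By (1) and (4), each line of $A$ is, up to known phases, the DFT of a sequence whose terms are available in constant time. The following form of the sparse Fourier transform is proved in Appendix I for arbitrary $L$.

*Lemma 1:* Given a line of energy $E$ and $\sigma>0$, one can compute in time $\tilde O(1+E/\sigma^2)$ a sparse function $\tilde A$ such that $|\tilde A-A|\le\sigma$ on the whole line, except with probability $e^{-\ell}$.

Applying the lemma at accuracy $\sigma/2$ and setting $b=(|\tilde A|-\sigma/2)_+$ gives $\sqrt B-\sigma\le b\le\sqrt B$.

### B. The Probe and Reweight Algorithm

We state the next step abstractly, because Section VI applies it recursively. Suppose that at most $2L^2$ *items* are partitioned into *groups*. Each item $z$ has unknown values $0\le V^-(z)\le V^+(z)$. A *probe* of group $g$ at accuracy $\sigma$ returns a sparse $b\ge0$ in expected time $c_g+C_g/\sigma^2$, where $c_g\ge1$. The probe is *correct* if

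$$\sqrt{V^-(z)}-\sigma\le b(z)\le\sqrt{V^+(z)}\qquad\text{for all }z\in g. \tag{7}$$

**Probe and Reweight Algorithm (PRA)**

*Input:* $0<\eta\le1/4$, $D>0$, and an integer $H\ge1$.

*Output:* a sparse function $Y\ge0$ on the items.

*Initialize:* $\kappa:=\eta/3$, $N:=\lceil\log_2(2L^2)\rceil$, $\Delta:=\kappa D/(12HN\ell)$, and $\sigma_i^2:=2^{-i}\Delta$.

*Loop over the groups $g$:*

1. Set $\xi_0:=1$, and draw independent bits $\xi_1,\dots,\xi_N$ with $\Pr(\xi_i=1)=2^{-i}$.
2. For each $i$ up to the last index with $\xi_i=1$, probe $g$ at accuracy $\sigma_i$ to obtain $b_i$.
3. For each item, set $a_0:=b_0$. For $i\ge1$, set $a_i:=a_{i-1}$ if $a_{i-1}\ge\sigma_{i-1}/\kappa$. Otherwise set $a_i:=\operatorname{median}(a_{i-1},\,b_i,\,a_{i-1}+\sigma_{i-1})$.
4. Set $Y:=a_0^2+\sum_{i\ge1}2^i\xi_i\,(a_i^2-a_{i-1}^2)$ on $g$.

Items that appear in no list have $Y=0$ and are never touched. Step 3 stops refining an item once its relative error is small. This prevents a rarely drawn correction from being large.

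*Lemma 2:* The PRA takes expected time

$$\tilde O\Big(\sum_gc_g+\frac H{\eta D}\sum_gC_g\Big).$$

Regard all $N+1$ probes of every group as drawn in advance, and condition on their being correct. If a fixed set $P$ has at most $H$ items in each group, then with probability at least $1-2e^{-\ell}$,

$$(1-\eta)V^-(P)-D\le Y(P)\le(1+\eta)V^+(P)+D. \tag{8}$$

The proof is in Appendix II.

### C. Choosing the Accuracy

Assign the sample $(m,n)\ne0$ to the line of constant $n$ if $|n|\ge|m|$, and otherwise to the line of constant $m$. The samples assigned to a line form a group contained in one ring. Lemma 1 supplies probes for these groups, with $V^\pm=B$.

Let $E_j$ be the sum of the energies of the lines that serve octave $j$. The next lemma ties this measure of cost to the optimum.

*Lemma 3:* On a radial tree, for $r=2^j$ and every $\gamma\ge0$,

$$\min(\gamma/r,\ 8L)\cdot\frac{E_j}L\le16\,J^*(\gamma). \tag{9}$$

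*Proof:* The cross $X=\{(m,n):\min(|m|,|n|)<2r\}$ is a rooted subtree with at most $8rL$ nodes. It contains all the lines in question, and a sample lies on at most two of them. Hence $B(X)\ge E_j/2$. Now evaluate $J$ at the kernel $\min(1,\gamma/(8rL))\,\mathbf 1_X$. ∎

To form the *sketch* $Y$, put $Y(0)=1$ and run the PRA in each octave with

$$H=1,\qquad\eta=\varepsilon/2,\qquad D=D_j=\frac{\varepsilon E_j}{256\,WL\log_2L}. \tag{10}$$

If $E_j=0$, put $Y=0$ in that octave. The energy $E_j$ cancels from the time bound of Lemma 2. The expected time and the expected size of the sketch are therefore $\tilde O(wL/\varepsilon^2)$ for every signal.

## IV. SOLUTION WITHOUT DEAD ENDS

### A. Tree Constraints

*Theorem 1:* Let $\mathcal T$ be $w$-radial without dead ends. With high probability, the sketch satisfies

$$|\langle Y,\Psi\rangle-J(\Psi)|\le\varepsilon\,J^*(\operatorname{vol}\Psi) \tag{11}$$

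for all kernels $\Psi$ simultaneously.

*Proof:* There are at most $L^3$ paths directed away from the root, and each meets a group at most once. With high probability, all probes are correct and (8) holds for every such path within an octave.

Let $S$ be a rooted subtree and $r=2^j$. Cut the subtree of $\mathcal T$ below an anchor at ring $2r-1$. Its leaves lie on the rings $2r-1$, $h-1$, and $h$, so it has at most $3W$ leaves. A forest can be partitioned into as many directed paths as it has leaves. By (5), the part of $S$ in octave $j$ is thus a disjoint union of at most $8W\min(|S|/r,8L)$ paths.

By (9) and (10), the additive errors of these paths total at most $\varepsilon J^*(|S|)/(2\log_2L)$. Summing over the octaves gives

$$|Y(S)-B(S)|\le\tfrac\varepsilon2B(S)+\tfrac\varepsilon2J^*(|S|)\le\varepsilon J^*(|S|).$$

The general case follows from (6) and the concavity of $J^*$. ∎

It remains to optimize against sparse data without visiting the whole tree. We also want a small support, since an optimal kernel may spread a tiny value over a very large set.

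*Lemma 4:* Let $Y\ge0$ have $s$ nonzero values on a radial tree, and let $\gamma\ge1$. In time $\tilde O(s+L)$ one can find a kernel of volume at most $\gamma$ whose value $\langle Y,\Psi\rangle$ is at least $1-2\varepsilon$ times the maximum. It takes at most one value other than 0 and 1, and its support has $O(\gamma+L/\varepsilon)$ nodes. It is returned as a list of nodes and values, $\Psi(k)$ being the largest value listed at a descendant of $k$.

*Proof:* Mark the root, the support of $Y$, and all their lowest common ancestors. The union of their root paths splits into $O(s+1)$ chains, each ending at a marked node.

For $\lambda\ge0$, let $g(\lambda)$ be the maximum of $Y(S)-\lambda|S|$ over rooted subtrees, and let $S_\lambda$ be the smallest maximizer. This set is a union of chains. One pass from the leaves to the root finds it, and it shrinks as $\lambda$ grows.

Put $y=\max Y$ and $\gamma'=\gamma/(1+\varepsilon)$. The optimum is at least $y/L$, as the constant $1/L$ on one root path shows. If $|S_0|\le\gamma'$, return $S_0$. Otherwise, $O(\log L)$ bisection steps on $[0,y]$ give

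$$\lambda_1<\lambda_2\le\lambda_1+\varepsilon y/L^3,\qquad |S_{\lambda_2}|\le\gamma'<|S_{\lambda_1}|.$$

The mixture of these two indicators with volume $\gamma'$ has value at least

$$g(\lambda_2)+\lambda_1\gamma'\ \ge\ g(\lambda_1)+\lambda_1\gamma'-\varepsilon y/L.$$

No kernel of volume at most $\gamma'$ has value above $g(\lambda_1)+\lambda_1\gamma'$. The mixture is therefore within a factor $1-2\varepsilon$ of the optimum for volume $\gamma$.

If $S_{\lambda_1}\setminus S_{\lambda_2}$ has at most $q=L/\varepsilon$ nodes, we are done. Otherwise, list its chains in preorder and group them into consecutive blocks of between $q$ and $3q$ nodes. Reassign the volume on this set to the blocks in decreasing order of average data, with only the last chosen block fractional. The value does not decrease.

A block, together with $S_{\lambda_2}$ and the ancestors of its first node, is a rooted subtree. Raising these ancestors to the value of the block thus restores monotonicity. There are at most $L=\varepsilon q$ of them per block, so the volume grows by at most $\varepsilon\gamma'$. The support has at most $(1+\varepsilon)(\gamma'+3q)$ nodes. ∎

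Combining Theorem 1 with Lemma 4 and rescaling $\varepsilon$ gives the main result.

*Theorem 2:* Let $\mathcal T$ be a preprocessed $w$-radial tree without dead ends. For every signal and every $\gamma$, one can find in expected time $\tilde O(wL/\varepsilon^2)$ a kernel that is feasible for LP1 and, with high probability, satisfies $J(\Psi)\ge(1-\varepsilon)J^*(\gamma)$. The kernel has the form and the support size stated in Lemma 4.

### B. The Exact Radial Constraint

The tree is only an approximation to rays, and the sketch lets us dispense with it. Write a point of the plane as $\rho u$ with $\|u\|=1$. The area element is $\rho\,d\rho\,du$, where $du$ is arc length, of total mass 8.

Assign to $\rho u$ the sample obtained by rounding $\nu u$, where $\nu$ is the integer nearest to $\rho$. Each sample then owns a cell of area exactly 1. Hold $B$ constant on the cells, with $B=0$ outside $\Gamma$. A *radial kernel* is a measurable function into $[0,1]$ that is nonincreasing on every ray. Define $J$, $\operatorname{vol}$, and $J^*$ by integrals.

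*Theorem 3:* For every signal and every $\gamma$, one can find in expected time $\tilde O(L/\varepsilon^2)$, without preprocessing, a star-shaped set of area at most $\gamma$. With high probability, its indicator is within a factor $1-\varepsilon$ of optimal among all radial kernels.

*Proof:* Form the sketch with $W=1$. A ray meets one cell in each ring, and there are $O(L^2)$ distinct sequences of cells. With high probability, (8) holds for every interval of every such sequence within an octave. The cells of a cross form a star-shaped set, so (9) remains true up to a constant.

Consider a star-shaped set of area $v$. On one ray, its cells in octave $j$ have weights $\int\rho\,d\rho\le2r$. These weights increase and then drop, so their level sets are intervals. The additive error on the ray is therefore at most $2rD_j$.

The directions in which the set reaches this octave have measure at most $8\min(1,v/r^2)$. The additive error in the octave is thus at most $16\min(r,v/r)D_j$. By (9), and then by (6) and concavity, (11) holds for all radial kernels with $O(\varepsilon)$ in place of $\varepsilon$.

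The $s$ nonzero cells of $Y$ divide the directions into $O(s)$ arcs on which the data along a ray do not change. For a given $\lambda$, the best radius maximizes a prefix sum of the weighted values $Y-\lambda$. Sweep through the arcs, maintaining the maximum prefix sum in a balanced binary tree over the rings. This finds a set maximizing $\int(Y-\lambda)$ in time $\tilde O(s+L)$.

Bisect on $\lambda$ as in Lemma 4. The mixture of the two final sets is realized by a single set, obtained by dividing each arc in the required proportion. Rescaling $\varepsilon$ completes the proof. ∎

## V. FAST EVALUATION OF THE DISTRIBUTION

The Fourier coefficients of the TFD are $\sqrt\Psi A$, so they require the AF only on the support of the kernel. One chirp transform per ray [11] would cost about $L^{3/2}$ even for a disk of area $L$. We do better by treating neighboring rays together.

*Theorem 4:* Let $R$ be a rooted subtree of a $w$-radial tree. All values of $A$ on $R$ can be computed deterministically to within $\delta$ in time

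$$\tilde O\big(L+(wL|R|)^{2/3}\big).$$

*Proof:* Fix $r=2^j$. By (4), it suffices to treat the samples of octave $j$ with $|n|\ge|m|$. For real $a$, call the set $\{r\le|n|<2r,\ |m-an|\le L/r\}$ a *wedge*.

We first evaluate a wedge in time $\tilde O(L)$, by a sheared form of the decimation in [4], [5]. Put $y(t)=x(t)e(-at^2/(2L))$ for $t\in\mathbb Z$, and $\mu=m-an$. Then

$$A(m,n)=e\big(an^2/(2L)\big)\sum_{t=0}^{L-1}y(t+n)\,\overline{y(t)}\,e(-\mu t/L). \tag{12}$$

Write $t=br+t'$ with $0\le t'<r$. Since $|\mu t'/L|\le1$, a Taylor polynomial of degree $O(\log(1/\delta))$ approximates $e(-\mu t'/L)$ to within $\delta$. The signal has unit energy, so the resulting error in (12) is also at most $\delta$.

For each power of $t'$ and each block $b$, the sums over $t'$ for all $|n|<2r$ form a correlation of length $O(r)$. For each power and each $n$, the remaining sum over $O(L/r)$ blocks is needed at $O(L/r)$ equally spaced values of $\mu$. This is a chirp $z$-transform [20]. Each of the two stages costs $\tilde O(L)$ in total.

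Now divide the slopes $m/n\in[-1,1]$ into $O(1+r^2/L)$ intervals of length at most $L/r^2$. One wedge covers the samples with slopes in one interval, and we evaluate only the intervals occupied by $R$.

By Definition 1, the slopes of the descendants of one anchor lie in two intervals of length $4w/r$. They therefore occupy $O(1+wr/L)=O(w)$ intervals of the partition. By (5), the number of wedges evaluated is

$$O\Big(\min\Big(1+\frac{r^2}L,\ \frac{w|R|}r\Big)\Big)=O\Big(1+\Big(\frac{r^2}L\Big)^{1/3}\Big(\frac{w|R|}r\Big)^{2/3}\Big).$$

The radius $r$ cancels. Multiply by $\tilde O(L)$ and sum over the octaves. Listing $R$ costs no more, because $|R|\le L^2$. ∎

For $\gamma=O(L)$, fixed $\varepsilon$, and polylogarithmic $w$, Theorems 2 and 4 produce the kernel and the $O(L)$ nonzero Fourier coefficients of its TFD in time $\tilde O(L^{4/3})$. Each time or frequency slice of the TFD then costs $O(L\log L)$.

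## VI. SOLUTION WITH DEAD ENDS

### A. Full Precision Above the Mean Level

The *critical level* $\lambda^*(\gamma)$ is the left derivative of $J^*$ at $\gamma$. In the language of [3], it is the value of the last supernode that receives kernel volume.

*Theorem 5:* Let $\mathcal T$ be any preprocessed $w$-radial tree, and let $1/L\le\lambda\le1$ be given. In expected time $\tilde O(w^{2/3}L^{4/3}\lambda^{-2/3})$ one can find a rooted subtree $R$ and the values of $A$ on $R$ to within $\delta$. With high probability, the following hold for every $\gamma$ with $\lambda^*(\gamma)>\lambda$.

1. Every optimal kernel vanishes outside $R$.
2. The CSSA, run on $R$ within the same time bound, returns a kernel with $J\ge J^*(\gamma)-6\delta L^2$.

*Proof:* Probe every line at accuracy $\sigma=\sqrt\lambda/2$. This takes time $\tilde O(L/\lambda)$, which is within the stated bound because $\lambda\ge1/L$. With high probability,

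$$b^2\le B\le2b^2+\lambda/2.$$

As in Lemma 4, find a rooted subtree $R$ maximizing $2b^2(R)-\lambda|R|/2$. The maximum is nonnegative, so $|R|\le4L/\lambda$. Theorem 4 then gives the running time.

For any rooted subtree $S$, comparing $R$ with $R\cup S$ shows that $2b^2(S\setminus R)\le\lambda|S\setminus R|/2$. Hence $B(S\setminus R)\le\lambda|S\setminus R|$.

Suppose that an optimal kernel has volume $u$ outside $R$. By (6), restricting it to $R$ loses at most $\lambda u$. Concavity now gives

$$J^*(\gamma)-\lambda u\le J^*(\gamma-u)\le J^*(\gamma)-\lambda^*(\gamma)u,$$

so $u=0$. Finally, the computed data differ from $B$ by at most $3\delta$ at each node, which proves the second claim. ∎

For polylogarithmic $w$, this time is subquadratic as soon as $\lambda$ exceeds the mean level $1/L$ by a power of $L$.

### B. Arbitrary Signals

A tree with many short dead ends allows the kernel to follow individual fluctuations at the mean level. The proof of Theorem 1 then fails, because a subtree may consist of too many paths. We instead estimate what each side branch is worth, use these estimates to select a small region, and solve LP1 there.

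The *trunk* consists of the ancestors of the nodes on rings $1,2,4,8,\dots$. The remaining nodes form subtrees called *twigs*. Each twig lies in one octave and hangs from a trunk node of that octave.

For a node $v$ of a twig and $s>0$, define

$$V^s_\lambda(v)=\max_S\ \big(sB(S)-\lambda|S|\big), \tag{13}$$

where $S$ ranges over the possibly empty subtrees rooted at $v$. For a kernel $\chi$ on the trunk, put

$$G^s_\lambda(\chi)=\sum_k\chi(k)\Big(sB(k)+\sum_{\text{twig roots }v:\ p(v)=k}V^s_\lambda(v)\Big).$$

Applying (6) on each twig shows that

$$G^s_\lambda(\chi)=\max_\Psi\ \big(sJ(\Psi)-\lambda(\operatorname{vol}\Psi-\operatorname{vol}\chi)\big), \tag{14}$$

where $\Psi$ ranges over the kernels that equal $\chi$ on the trunk. Let $c=1+\varepsilon$.

*Lemma 5:* Let $w\le\log_2L$ and $\lambda>0$. In expected time $L\,(w\log L/\varepsilon)^{O(w)}$ one can compute a sparse $Y_\lambda\ge0$ on the trunk. With probability at least $1-L^{-5}$, every trunk kernel $\chi$ satisfies

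$$G^{1/c}_\lambda(\chi)-\varepsilon J^*(\operatorname{vol}\chi)\le\langle Y_\lambda,\chi\rangle\le G^c_\lambda(\chi)+\varepsilon J^*(\operatorname{vol}\chi). \tag{15}$$

The proof is in Appendix III.

*Theorem 6:* Let $\mathcal T$ be any preprocessed $w$-radial tree with $w\le\log_2L$. For every signal and every $\gamma$, one can find a feasible kernel that is $(1-\varepsilon)$-optimal with high probability, together with $A$ on its support to within $\delta$. The expected time is

$$L\,(w\log L/\varepsilon)^{O(w)}+(w/\varepsilon)^{O(1)}\,\tilde O\big((L(\gamma+L))^{2/3}\big).$$

In particular, it is $\tilde O(L^{4/3})$ for bounded $w$, fixed $\varepsilon$, and $\gamma=O(L)$.

*Proof:* Compute $Y_\lambda$ for every $\lambda=c^i\varepsilon/L^2\le2$ with $i\ge0$. For each of these, and for each volume $c^{i'}\le\gamma$ with $i'\ge0$, use Lemma 4 to find a trunk kernel.

Let $R$ consist of the supports of all these kernels and the twigs attached to them. By the width and anchor bounds, the twigs attached to a rooted set $S$ have at most $2W|S|$ nodes per octave. Hence $|R|\le(w/\varepsilon)^{O(1)}\tilde O(\gamma+L)$. Evaluate $A$ on $R$ by Theorem 4, with precision $\min(\delta,L^{-4})$, and run the CSSA on $R$. This has the stated cost.

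Write $J^*=J^*(\gamma)$, and let $J_R$ be the optimum over kernels supported in $R$. It remains to show that $J_R\ge(1-O(\varepsilon))J^*$.

By linear programming duality, there is a $\lambda_R\ge0$ such that

$$J(\Psi)+\lambda_R(\gamma-\operatorname{vol}\Psi)\le J_R \tag{16}$$

for every kernel supported in $R$. Taking $\Psi=0$ gives $\lambda_R\gamma\le J^*$, and so $\lambda_R\le1$. Choose a grid value $\lambda$ with

$$c\lambda_R\le\lambda\le c^2\lambda_R+\varepsilon/L^2.$$

Let $\chi^*$ be the trunk part of an optimal kernel with value 1 at the origin, and put $u=\gamma-\operatorname{vol}\chi^*$. One of the computed trunk kernels $\chi$ satisfies

$$\operatorname{vol}\chi\le\operatorname{vol}\chi^*,\qquad\langle Y_\lambda,\chi\rangle\ge(1-3\varepsilon)\langle Y_\lambda,\chi^*\rangle.$$

From (14) and (16),

$$G^{1/c}_\lambda(\chi^*)\ge J^*/c-\lambda u,\qquad G^c_\lambda(\chi)\le c\,G^1_{\lambda_R}(\chi)\le c(J_R-\lambda_Ru).$$

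Inserting these bounds in (15) gives

$$(1-3\varepsilon)(J^*/c-\lambda u-\varepsilon J^*)\le c(J_R-\lambda_Ru)+\varepsilon J^*.$$

Since $\lambda_Ru\le J^*$, $u\le L^2$, and $J^*\ge1$, we have $\lambda u\le\lambda_Ru+O(\varepsilon)J^*$. It follows that $J_R\ge(1-O(\varepsilon))J^*$. Rescale $\varepsilon$. ∎

## VII. CONCLUSION

LP1 has $L^2$ variables, but its data are determined by $L$ numbers, and this structure can be exploited for every signal. A sketch of nearly linear size preserves the objective of all radially nonincreasing kernels at once, up to a small fraction of the optimum at the same volume. Choosing a nearly optimal kernel therefore costs about as much as reading the signal, apart from logarithmic factors and the dependence on $\varepsilon$.

The results have limits. They are asymptotic, their logarithmic factors have not been optimized, and we report no experiments. The TFD is delivered through its Fourier coefficients, since writing out an $L\times L$ array necessarily takes $L^2$ steps.

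We do not know whether the exponent $4/3$ in the evaluation step can be lowered. Nor do we know whether full precision is possible in subquadratic time when the critical level is close to $1/L$.

## APPENDIX I
## PROOF OF LEMMA 1

The argument uses the random dilation and phase decoding familiar from [7], [8]. We have constant-time access to $v(t)=\sum_mA_m\,e(mt/L)$, where $(A_m)$ is the line up to known phases.

Let $q=\lceil C'(1+E/\sigma^2)\log^2L\rceil$ for a large constant $C'$. If $q\ge L$, use an FFT. Otherwise choose a uniform residue $a$ and a uniform unit $s$ modulo $L$, and set

$$P_a(\theta)=\frac1q\sum_{t=0}^{q-1}v(a+st)\,e(-t\theta)=\sum_mA_m\,e(ma/L)\,F(sm/L-\theta),$$

where $F(y)=q^{-1}\sum_{t=0}^{q-1}e(ty)$. One FFT evaluates $P_a$ at all multiples of $1/(8q)$.

Fix $m$. Let $\theta_m$ be the multiple nearest to $sm/L$ modulo 1, and let $y_m$ be the remainder. Then $|y_m|\le1/(16q)$ and $|F(y_m)|\ge3/4$.

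For $m'\ne m$, the number $y=s(m'-m)/L$ is uniform modulo 1 over the reduced fractions with some denominator $d\ge2$ dividing $L$. Let $|y|_1$ be its distance to the nearest integer, and let $\varphi$ be Euler's function. Then

$$\Pr(|y|_1\le\rho)\le2\rho\,d/\varphi(d)\le2\rho(1+\log_2L).$$

Also $|F(y+y_m)|^2\le\min(1,(q|y|_1)^{-2})$. Integrating the tail bound gives $\mathbb E|F(y+y_m)|^2\le4(1+\log_2L)/q$.

By orthogonality in $a$, the terms with $m'\ne m$ contribute to $P_a(\theta_m)$ an error of mean square at most $4(1+\log_2L)E/q$. By Markov's inequality, with probability at least $0.9$ this error is at most $\sigma/100$ for the offset $a$ and for all the offsets $a+2^j$, $0\le j\le\lceil\log_2L\rceil$.

Suppose that this event occurs and that $|A_m|>\sigma$. The phase of $P_{a+2^j}(\theta_m)/P_a(\theta_m)$ then gives $2^jm/L$ modulo 1 to within $1/100$. These values determine $m$ by successive refinement. Perform this decoding at all $8q$ grid points, and repeat the experiment $O(\ell)$ times. Except with probability $e^{-\ell}/2$, the resulting $\tilde O(q)$ candidates include every $m$ with $|A_m|>\sigma$.

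With fresh randomness, $P_a(\theta_m)e(-ma/L)/F(y_m)$ is within $\sigma/75$ of $A_m$ with probability at least $0.9$. Take the medians of its real and imaginary parts over $O(\ell)$ repetitions. Except with probability $e^{-\ell}/2$, this estimates every candidate to within $\sigma$. Set $\tilde A=0$ elsewhere. The total time is $\tilde O(q)$. ∎

## APPENDIX II
## PROOF OF LEMMA 2

Probe $i$ of a group is needed with probability at most $2^{1-i}$. Its expected cost is therefore at most $c_g+2C_g/\Delta$. Summing over $i$ and $g$ gives the time bound.

Now fix correct outcomes for all probes. This fixes $a_0\le\dots\le a_N$ for every item, and the mean of $Y(P)$ is $\mu=\sum_{z\in P}a_N(z)^2$.

*The mean.* By induction, $a_i\le\sqrt{V^+}$. Also $a_i\ge\sqrt{V^-}-\sigma_i$ up to and including the first index at which $a_i\ge\sigma_i/\kappa$. If there is such an index, the sequence is constant from then on, and $\sqrt{V^-}\le(1+\kappa)a_N$. If there is none, then $\sqrt{V^-}\le a_N+\sigma_N$. In both cases

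$$V^-\le(1+\kappa)^2a_N^2+2\sigma_N^2/\kappa.$$

Since $|P|\sigma_N^2\le\Delta$, we obtain

$$(1-2\kappa)V^-(P)-2\Delta/\kappa\le\mu\le V^+(P). \tag{17}$$

*The fluctuation.* The increment $d_i=a_i^2-a_{i-1}^2$ is at most $2\sigma_{i-1}a_i$. If it is nonzero, then $a_i\le2\sigma_{i-1}/\kappa$. Hence

$$2^id_i\le8\Delta/\kappa,\qquad 2^id_i^2\le8\Delta a_N^2.$$

Apart from a constant, $Y(P)$ is a sum of independent terms $2^i\xi_i\,d_i(P\cap g)$, one for each group and each $i\ge1$. Each term is at most $8H\Delta/\kappa$. By the Cauchy–Schwarz inequality, their variances total at most $8HN\Delta\mu$.

Bernstein's inequality shows that, with probability at least $1-2e^{-\ell}$,

$$|Y(P)-\mu|\le\sqrt{16HN\Delta\mu\ell}+\frac{16H\Delta\ell}{3\kappa}\le\kappa\mu+\frac{10HN\ell\Delta}\kappa=\kappa\mu+\frac56D.$$

Together with (17) and $2\Delta/\kappa\le D/6$, this gives (8). ∎

## APPENDIX III
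## PROOF OF LEMMA 5

We build probes for the values (13) recursively. The subscript $\lambda$ is omitted.

At each internal node of a twig, designate a child of greatest height as *principal*. A *head* is a twig root or a nonprincipal child. Following principal children from a head gives its *principal path*. The *order* of a head is one more than the largest order of a head hanging from its principal path, or 1 if there is none.

Suppose that the subtree of a head $v$ occupies $t$ rings. Its *window* is the dyadic interval $I$ of ring numbers that contains $\|v\|$ and satisfies $|I|/2<t\le|I|$. The subtree then lies in $I^+$, the union of $I$ and the next interval of the same length.

*Claim 1:* Every order is at most $W$. Moreover, at most $4W$ heads with a given window hang from any directed path within an octave.

*Proof:* Consider $d$ heads, each hanging from the principal path of the previous one. Their principal paths are disjoint, and all of them meet the ring of the last head. The width bound gives $d\le W$.

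The heads in the second statement have disjoint subtrees of more than $|I|/2$ nodes each. These lie among the descendants of the first node of the path, and at most $2W|I|$ of those lie in $I^+$ within the octave. ∎

Put $\eta=\varepsilon/(4W+4)$ and $\zeta=1/(1-\eta)$. Then $1+\eta\le\zeta$ and $\zeta^{W+1}\le c$. Directly from (13),

$$\zeta V^s\le V^{\zeta s},\qquad V^s/\zeta\ge V^{s/\zeta}. \tag{18}$$

Also, with $\pi$ ranging over the possibly empty initial segments of the principal path of a head $v$,

$$V^s(v)=\max_\pi\Big(sB(\pi)-\lambda|\pi|+\sum_{v'\text{ hanging from }\pi}V^s(v')\Big). \tag{19}$$

For an interval $K$ of rings within an octave, let $E(K)$ be the total energy of the lines that serve it.

*Claim 2:* Consider the heads of order at most $d$ whose subtrees lie in $K$, with $V^-=V^{\zeta^{-d}}$ and $V^+=V^{\zeta^d}$. They can be probed at accuracy $\sigma$ in expected time

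$$M^d\big(|K|+E(K)/\sigma^2\big),\qquad M=\tilde O(w^2/\varepsilon).$$

The probe is correct provided that all the instances of Lemma 1 and of (8) used in its recursive construction hold.

*Proof:* We use induction on $d$. Apply the PRA with $H=4W$, $D=\sigma^2/2$, and the above $\eta$ to two kinds of items:

- the samples on the rings of $K$, grouped by lines, with $V^\pm=B$;
- the heads of order less than $d$ whose subtrees lie in $K$, grouped by windows.

The group with window $I$ is probed by the inductive procedure on $I^+\cap K$. For $d=1$ there are no items of the second kind.

For a segment $\pi$ as in (19), let $P(\pi)$ consist of its samples and the heads hanging from it. By Claim 1, the bound (8) applies to $P(\pi)$. Define

$$\tilde V(v)=\max_\pi\big(Y(P(\pi))-\lambda|\pi|\big).$$

Then (8), (18), and (19) give

$$V^{\zeta^{-d}}(v)-\sigma^2/2\le\tilde V(v)\le V^{\zeta^d}(v)+\sigma^2/2.$$

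Consequently $b=\sqrt{(\tilde V-\sigma^2/2)_+}$ satisfies (7).

A maximizing segment is either empty or ends at a node carrying a nonzero item. All nonzero values of $b$ are therefore found by sorting the support of $Y$ by path and position.

Each ring belongs to $I^+$ for at most two windows of each length. The intervals $I^+\cap K$ thus have total length $O(|K|\log L)$ and total energy $O(E(K)\log L)$. Lemma 2 now gives the time bound. ∎

To finish, run the PRA in each octave with $H=4W$, the same $\eta$, and $D=D_j$ from (10). The items are the trunk samples, grouped by lines, and the twig roots, grouped by windows and probed through Claim 2 with $d=W$. Add the estimate for each twig root to that of its parent, and put the value 1 at the origin. This defines $Y_\lambda$. As before, $E_j$ cancels from the cost, and the expected time is $L\,(w\log L/\varepsilon)^{O(w)}$.

Cut the trunk below an anchor at ring $2r-1$. Its leaves lie on the rings $r/2$, $r$, and $2r-1$, so there are at most $3W$ of them. The path count in the proof of Theorem 1 therefore applies to every rooted subtree $S$ of the trunk.

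Apply (8) to each of these paths together with its twig roots. By Lemma 3, the additive errors total at most $\varepsilon J^*(|S|)$. By (18) and $\zeta^{W+1}\le c$, we obtain (15) for $\chi=\mathbf 1_S$. Since $G^s_\lambda$ is linear, (6) and concavity extend it to all trunk kernels.

Finally, count all probes that could be made, whether drawn or not. Each level of recursion multiplies their total interval length by $O(\log^2L)$. There are thus at most $L^{O(1)}(\log L)^{O(w)}$ instances of Lemma 1 and of (8). Since $w\le\log_2L$ and $\ell=C\log^2L$, they all hold with probability at least $1-L^{-5}$. ∎

## REFERENCES

[1] L. Cohen, "Time-frequency distributions—A review," *Proc. IEEE*, vol. 77, 1989.

[2] R. G. Baraniuk and D. L. Jones, "A signal-dependent time-frequency representation: Optimal kernel design," *IEEE Trans. Signal Processing*, vol. 41, 1993.

[3] R. G. Baraniuk and D. L. Jones, "A signal-dependent time-frequency representation: Fast algorithm for optimal kernel design," *IEEE Trans. Signal Processing*, vol. 42, 1994.

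[4] S. Stein, "Algorithms for ambiguity function processing," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 29, 1981.

[5] R. Tolimieri and S. Winograd, "Computing the ambiguity surface," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 33, 1985.

[6] A. Backurs, P. Indyk, and L. Schmidt, "Better approximations for tree sparsity in nearly-linear time," in *Proc. SODA*, 2017.

[7] A. C. Gilbert, S. Muthukrishnan, and M. Strauss, "Improved time bounds for near-optimal sparse Fourier representations," in *Proc. SPIE Wavelets XI*, 2005.

[8] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, "Nearly optimal sparse Fourier transform," in *Proc. STOC*, 2012.

[9] A. Andoni, R. Krauthgamer, and K. Onak, "Polylogarithmic approximation for edit distance and the asymmetric query complexity," in *Proc. FOCS*, 2010.

[10] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

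[11] A. K. Özdemir and O. Arıkan, "Fast computation of the ambiguity function and the Wigner distribution on arbitrary line segments," *IEEE Trans. Signal Processing*, vol. 49, 2001.

[12] A. Fish, S. Gurevich, R. Hadani, A. Sayeed, and O. Schwartz, "Computing the matched filter in linear time," arXiv:1112.4883, 2011.

[13] A. Zachariah, "Efficiently estimating a sparse delay-Doppler channel," arXiv:2011.10849, 2020.

[14] Z. Xiao and S. Ryu, "Exponentially accelerated sampling of Pauli strings for nonstabilizerness," arXiv:2601.00761, 2026.

[15] P. Sierant, J. Vallès-Muns, and A. Garcia-Saez, "Computing quantum magic of state vectors," arXiv:2601.07824, 2026.

[16] M. G. Luby, "Grid geometries which preserve properties of Euclidean geometry: A study of graphics line drawing algorithms," in *NATO Conf. Graphics/CAD*, 1987.

[17] J. Chun, M. Korman, M. Nöllenburg, and T. Tokuyama, "Consistent digital rays," *Discrete Comput. Geom.*, vol. 42, 2009.

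[18] M.-K. Chiu, M. Korman, M. Suderland, and T. Tokuyama, "Distance bounds for high dimensional consistent digital rays and 2-D partially-consistent digital rays," arXiv:2006.14059, 2020.

[19] D. Harel and R. E. Tarjan, "Fast algorithms for finding nearest common ancestors," *SIAM J. Comput.*, vol. 13, 1984.

[20] L. R. Rabiner, R. W. Schafer, and C. M. Rader, "The chirp z-transform algorithm," *IEEE Trans. Audio Electroacoust.*, vol. 17, 1969.
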